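\documentclass[12pt,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Narrowing the satisfiability transition of positive 1-in-3-SAT by fixing the degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By conditioning on the number of occurrences of each variable, we obtain new
rigorous bounds on the satisfiability transition of random positive
$1$-in-$3$-SAT (Exact Cover) with $N$ variables and $M=\lfloor\alpha N\rfloor$
independent, uniformly chosen clauses. With probability tending to one, the
formula is unsatisfiable for $\alpha\geqslant0.627$ and satisfiable for
$\alpha\leqslant0.57$. The previous bounds were $0.644$ and $0.546$, and the
non-rigorous cavity estimate is $0.6263$. The upper bound follows from a
sufficient condition for unsatisfiability that holds for every clause length
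$K\geqslant3$. The lower bound follows from a second moment calculation.
\end{abstract}

\maketitle

\section{Introduction}

Random instances of NP-complete problems are a meeting ground for computer
science and the physics of disordered systems. One studies formulas with $N$
variables and $M\approx\alpha N$ constraints, and looks for the density
$\alpha_c$ at which solutions disappear. In positive $1$-in-$3$-SAT each
constraint asks that exactly one of three variables be true. This problem became
a standard test case after it was used to benchmark the quantum adiabatic
algorithm \cite{farhi}.

Knysh, Smelyanskiy and Morris \cite{ksm} bounded $\alpha_c$ from above for three
problems by counting the solutions of a core of the formula. For two of them
much more is now known. The threshold of $K$-XOR-SAT is known exactly
\cite{xor}. That of $K$-SAT was found for large $K$ in \cite{dss}, and recent
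preprints treat every $K\geqslant3$ \cite{vorobyev,av,allk}. For the third
problem, positive $1$-in-$3$-SAT, their bound $0.644$ is to our knowledge still
the best available. The best lower bound is $0.546$, which Kalapala and Moore
\cite{km} obtained by analyzing a greedy algorithm. Simulations put the
transition near $0.625$ \cite{ksm}, and the one-step replica symmetry breaking
calculation of Raymond, Sportiello and Zdeborov\'a \cite{rsz} predicts $0.6263$.

We prove that
\begin{equation}
0.57\leqslant\alpha_c\leqslant0.627, \label{eq:main}
\end{equation}
in the following sense. With probability tending to $1$ as $N\to\infty$
(w.h.p.), the formula is satisfiable for each fixed $\alpha\leqslant0.57$ and
unsatisfiable for each fixed $\alpha\geqslant0.627$. We neither assume nor prove
that the location of the transition converges. The new upper bound is within
$0.001$ of the predicted value.

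Both proofs begin by fixing the degrees of the variables. For the upper bound,
this turns the problem into a weighted covering problem, whose constraints have
the convexity needed for the interpolation method of Franz and Leone \cite{fl}
and Panchenko and Talagrand \cite{pt}. Interpolation at fixed degrees was
developed in \cite{bgt,salez,lo}, and Achlioptas and Menchaca-M\'endez \cite{am}
derived unsatisfiability bounds by interpolating the ground state energy. The
closest argument is Vorobyev's bound for $3$-SAT \cite{vorobyev}, which also
works at zero temperature with a three-point trial distribution and Poisson
moments. What we add is the application to $1$-in-$K$ clauses through the
covering problem, and an explicit trial distribution that can be evaluated by
hand.

For the lower bound we count solutions in which one third of the variables of
each degree are true. Boufkhad and Dubois \cite{bd} fixed the overall fraction
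of true variables and obtained the bound $(\ln K)/K$. Moore \cite{moore} found
the exact threshold when all degrees are equal, and our count of pairs of
solutions is the one he used. Conditioning a second moment on the degree
sequence is a device of Coja-Oghlan and Panagiotou \cite{cp}, among others. The
new step is an entropy inequality that handles all the degrees together.

Section \ref{sec:K} derives the condition for unsatisfiability for general $K$.
Section \ref{sec:3} obtains the two bounds for $K=3$, and section \ref{sec:num}
proves the entropy inequality used there. Section \ref{sec:sum} collects the
results. The numerical steps are evaluations of elementary functions at rational
points. They were done by hand, and we give the data needed to repeat them.

\section{\label{sec:K}Positive $1$-in-$K$-SAT model}

Fix $K\geqslant3$ and $\alpha>0$. A formula consists of
$M=\lfloor\alpha N\rfloor$ independent clauses, each a uniformly random
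$K$-tuple of distinct variables among $x_1,\ldots,x_N\in\{0,1\}$. A clause is
satisfied when its variables sum to $1$. We write $\gamma=K\alpha$ for the mean
degree and $p_d=\e^{-\gamma}\gamma^d/d!$. For $K=3$ the annealing (first moment)
bound is $0.805$ on the whole formula and $0.644$ on its core \cite{ksm}.

We calculate in the \emph{relaxed} ensemble, where all $KM$ positions are filled
independently and repeated variables count with multiplicity. The probability
that no clause repeats a variable is bounded away from zero, and conditioning on
this event gives the original ensemble. Thus events of exponentially small
probability remain so in the original ensemble. Also, the expected number of
clauses with a repetition is $O(1)$, and deleting them leaves independent
clauses of the original kind. So if the relaxed formula is satisfiable with
probability bounded away from zero at density $\alpha$, the same is true of the
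original formula at every smaller density.

Let $d_v$ be the number of \emph{occurrences} of the variable $v$. Given the
degrees $\{d_v\}$, the relaxed formula is a uniformly random arrangement of the
$KM$ occurrences into $K$-tuples. For an occurrence $e$ we write $x_e$ for the
value of its variable.

\subsection{Concept of a weighted cover}

Define the ground state energy
$\mathcal{E}=\min_x\sum_a|\sum_{e\in a}x_e-1|$, where $a$ runs over the clauses.
It vanishes exactly when the formula is satisfiable. For an integer
$n\geqslant0$ we have $|n-1|=n-1+2\cdot\mathbf{1}[n=0]$. Therefore
\begin{equation}
M+\mathcal{E}=\min_x\Big\{\sum_vd_vx_v+2\sum_a\prod_{e\in a}(1-x_e)\Big\}.
\label{eq:cover}
\end{equation}
This is the familiar reduction of set partitioning to set covering. A true
variable costs its degree, and a clause with no true variable costs $2$. Once
the degrees are fixed, the first sum no longer depends on the disorder.

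We compare (\ref{eq:cover}) with a system of independent variables. Let $\pi$ be
a finitely supported probability distribution on pairs
$(u,\varphi)\in[0,\infty)\times[0,1)$, and fix $\eps\in(0,1)$. To a pair
$(u,\varphi)$ we attach a random \emph{cost} $\Delta$, equal to $0,1,2$ with
respective probabilities
\begin{equation}
\frac{\eps u}{1+\eps u},\qquad\frac{1-\varphi}{1+\eps u},\qquad
\frac{\varphi}{1+\eps u}.
\end{equation}

Fix the degrees, and let $Km+s\leqslant KM$. Choose uniformly at random $m$
tuples of $K$ occurrences and $s$ single occurrences, all disjoint. Give each
single occurrence $K-1$ independent pairs from $\pi$. These choices form the
disorder. Given the disorder, draw an independent cost for each pair, and denote
the collection of costs by $\omega$. Let $W_e$ be the least of the $K-1$ costs
at the single occurrence $e$. Put
\begin{gather}
H_\omega(x)=\sum_vd_vx_v+2\sum_{\text{tuples }a}\ \prod_{e\in a}(1-x_e)
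+\sum_{\text{singles }e}W_e(1-x_e),\\
h_\omega=\min_xH_\omega(x),\qquad\Phi(m,s)=\E\ln\E_\omega\,\eps^{h_\omega},
\end{gather}
where the outer average is over the disorder. Setting all variables to $1$ shows
that $0\leqslant h_\omega\leqslant KM$, so $\Phi=O(M)$. Error terms in this
subsection may depend on $K$ and $\eps$, but are uniform in the degrees.

Suppose that the number $R=KM-Km-s$ of unused occurrences is at least $K$. For
an unused $e$ define the nonnegative integer
$\delta_e(\omega)=\min\{H_\omega(x):x_e=1\}-h_\omega$. A new tuple
$(e_1,\ldots,e_K)$ raises $h_\omega$ by
$\min(2,\delta_{e_1},\ldots,\delta_{e_K})$, since we either pay the penalty or
make one of its variables true. Likewise a new single occurrence $e$ raises
$h_\omega$ by $\min(2,\delta_e,\Delta_1,\ldots,\Delta_{K-1})$. In particular
$\Phi$ has bounded increments. For nonnegative integers $w_i$,
\begin{equation}
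\eps^{\min(2,w_1,\ldots,w_K)}
=1-\sum_{\ell=1}^2\nu_\ell\prod_{i=1}^K\mathbf{1}[w_i\geqslant\ell],
\qquad\nu_1=1-\eps,\quad\nu_2=\eps-\eps^2. \label{eq:layers}
\end{equation}

Let $\langle\cdot\rangle$ average over independent copies
$\omega^1,\omega^2,\ldots$ of $\omega$, each with its law reweighted by
$\eps^{h_\omega}$. Given $\ell_1,\ldots,\ell_n\in\{1,2\}$, set
\begin{equation}
P=\frac1R\sum_{e\text{ unused}}\ \prod_{j=1}^n
\mathbf{1}[\delta_e(\omega^j)\geqslant\ell_j],\qquad
Q=\E_\pi\prod_{j=1}^n\Prob(\Delta\geqslant\ell_j\mid u,\varphi).
\end{equation}
For a function $f$ of $P$ and $Q$ write
\begin{equation}
\mathcal{L}[f]=\sum_{n\geqslant1}\frac1n\sum_{\ell_1,\ldots,\ell_n}
\nu_{\ell_1}\cdots\nu_{\ell_n}\,\E\langle f\rangle .
\end{equation}
The series converges for bounded $f$ because $\nu_1+\nu_2<1$. An addition that
raises $h_\omega$ by $t_\omega$ changes $\Phi$ by the disorder average of
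$\ln\langle\eps^{t_\omega}\rangle$, with any new costs averaged inside the
logarithm. We insert (\ref{eq:layers}) and expand the logarithm. This gives
\begin{align}
D_1\Phi&\equiv\Phi(m+1,s)-\Phi(m,s)=-\mathcal{L}[P^K]+O(1/R),\\
D_2\Phi&\equiv\Phi(m,s+1)-\Phi(m,s)=-\mathcal{L}[PQ^{K-1}],\\
\Psi&\equiv\E\ln\E_\Delta\,\eps^{\min(\Delta_1,\ldots,\Delta_K)}
=-\mathcal{L}[Q^K].
\end{align}
In the last line the costs belong to $K$ independent pairs from $\pi$. The error
$O(1/R)$ accounts for drawing the new tuple without replacement. By convexity,
$P^K-KPQ^{K-1}+(K-1)Q^K\geqslant0$ for $P,Q\geqslant0$. Hence
\begin{equation}
D_1\Phi-KD_2\Phi\leqslant-(K-1)\Psi+O(1/R). \label{eq:step}
\end{equation}

Now put $M'=M-M^{2/3}$. For $t\in[0,1]$ let $m$ and $s$ be independent Poisson
variables with means $tM'$ and $K(1-t)M'$. Let $F(t)$ be the mean of
$\Phi(m,s)$, where we set $\Phi=0$ if $Km+s>KM$. Differentiating the Poisson
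weights gives $F'(t)=M'\,\E[D_1\Phi-KD_2\Phi]$. The mean of $R$ is $KM^{2/3}$.
By the Chernoff bound, $R\geqslant M^{2/3}$ except with probability
$\exp(-\Omega(M^{1/3}))$, uniformly in $t$. So (\ref{eq:step}) yields
$F'(t)\leqslant-(K-1)M\Psi+o(M)$. Since the increments of $\Phi$ are bounded in
the admissible range, $F(1)=\Phi(M,0)+o(M)$ and $F(0)=\Phi(0,KM)+o(M)$. We
conclude that
\begin{equation}
\Phi(M,0)\leqslant\Phi(0,KM)-(K-1)M\Psi+o(M). \label{eq:interp}
\end{equation}

\subsection{Improved bound for positive $1$-in-$K$-SAT}

We evaluate the three terms of (\ref{eq:interp}). By (\ref{eq:cover}),
$\Phi(M,0)=(M+\E[\mathcal{E}\mid\{d_v\}])\ln\eps$. With
$\kappa=\E_\pi\ln(1+\eps u)$ we have $\Psi=\ln\eps+\E\ln z^\eps-K\kappa$, where
\begin{equation}
z^\eps=\frac1\eps\Big[\prod_{i=1}^K(1+\eps u_i)-1\Big]
+1-(1-\eps)\prod_{i=1}^K\varphi_i .
\end{equation}

In $\Phi(0,KM)$ the variables decouple. For a single occurrence with pairs
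$(u_i,\varphi_i)$, put
\begin{equation}
C=1-\prod_{i=1}^{K-1}\varphi_i,\quad B=C+\sum_{i=1}^{K-1}u_i,\quad
\Lambda=\prod_{i=1}^{K-1}(1+\eps u_i),\quad S=\frac{\Lambda-1}{\eps}.
\label{eq:BC}
\end{equation}
Its penalty $W$ equals $0,1,2$ with probabilities $\eps S/\Lambda$, $C/\Lambda$,
$(1-C)/\Lambda$. Consider a variable of degree $d$, and let $n_j$ of its
penalties equal $j$. Its least energy is
$\min(d,n_1+2n_2)=d-n_0+\min(n_0,n_2)$. It therefore contributes
$d\ln\eps-(K-1)d\kappa+\E\ln Z_d^\eps$ to $\Phi(0,KM)$, where
\begin{equation}
Z_d^\eps=\sum_{w\in\{0,1,2\}^d}\eps^{\min(n_0,n_2)}
\prod_{e:\,w_e=0}S_e\prod_{e:\,w_e=1}C_e\prod_{e:\,w_e=2}(1-C_e).
\end{equation}
The terms with $n_0=0$ sum to $1$, and $S$ is bounded uniformly in $\eps$. Hence
$0\leqslant\ln Z_d^\eps\leqslant\text{const}\cdot d$.

Because $\sum_vd_v=KM$, the terms in $\kappa$ and in $M\ln\eps$ cancel from
(\ref{eq:interp}). We now average over the degrees. The law of $d_v$ converges
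to $\{p_d\}$, and so does its mean. We obtain
\begin{equation}
\frac{\E[\mathcal{E}]}{N}\ln\eps\leqslant
\sum_dp_d\,\E\ln Z_d^\eps-(K-1)\alpha\,\E\ln z^\eps+o(1). \label{eq:eps}
\end{equation}
As $\eps\to0$ we have $S\to B-C$, and only the terms with $n_0=0$ or $n_2=0$
survive in $Z_d^\eps$. By inclusion--exclusion,
$Z_d^\eps\to1+\prod_eB_e-\prod_eC_e$. By dominated convergence, the right side
of (\ref{eq:eps}), without the $o(1)$, tends to
\begin{equation}
\Sigma(\alpha,\pi)=\E\ln\Big[1+\prod_{e=1}^dB_e-\prod_{e=1}^dC_e\Big]
-(K-1)\alpha\,\E\ln\Big[1+\sum_{i=1}^Ku_i-\prod_{i=1}^K\varphi_i\Big].
\label{eq:Sigma}
\end{equation}
Here $d$ is Poisson with mean $K\alpha$, the $(B_e,C_e)$ are independent copies
of $(B,C)$ in (\ref{eq:BC}), and the $(u_i,\varphi_i)$ are independent samples
from $\pi$. This is a form of the survey propagation complexity used in cavity
calculations such as \cite{rsz}, but $\pi$ need not solve any self-consistency
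equation.

If $\Sigma(\alpha,\pi)<0$, we fix a small $\eps$ and deduce from (\ref{eq:eps})
that $\liminf\E[\mathcal{E}]/N>0$. Replacing one clause changes $\mathcal{E}$ by
at most $K-1$. By the bounded differences inequality,
$\mathcal{E}\geqslant\E[\mathcal{E}]/2$ except with exponentially small
probability. Every assignment violates at least $\mathcal{E}/(K-1)$ clauses, so
we have proved the following.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $K\geqslant3$, and suppose that
$\Sigma(\alpha,\pi)<0$ for some finitely supported distribution $\pi$ on
$[0,\infty)\times[0,1)$. Then there is $c>0$ such that, for large $N$, with
probability at least $1-\e^{-cN}$ every assignment violates at least $cN$
clauses.}

\section{\label{sec:3}Positive $1$-in-$3$-SAT model}

From now on $K=3$ and $\gamma=3\alpha$.

\subsection{Improved upper bound}

Take $\alpha=0.627$, so that $\gamma=1.881$, and choose
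\begin{equation}
(u,\varphi)=\begin{cases}
(0,\,0)&\text{with probability }0.25,\\
(0.3,\,0.8)&\text{with probability }0.65,\\
(1.5,\,0.8)&\text{with probability }0.10.
\end{cases}
\end{equation}
The second average in (\ref{eq:Sigma}) is the finite sum
\begin{align}
\E\ln z={}&0.121875\ln1.3+0.01875\ln2.5+0.316875\ln1.6+0.0975\ln2.8\nonumber\\
&+0.0075\ln4+0.274625\ln1.388+0.12675\ln2.588\nonumber\\
&+0.0195\ln3.788+0.001\ln4.988=0.5470158\ldots,
\end{align}
so $2\alpha\,\E\ln z>0.685957$. The law of $(B,C)$ is
\begin{equation}
\begin{array}{c|cccccc}
\text{probability}&\ 0.0625\ &\ 0.325\ &\ 0.05\ &\ 0.4225\ &\ 0.13\ &\ 0.01\\ \hline
B&1&1.3&2.5&0.96&2.16&3.36\\
C&1&1&1&0.36&0.36&0.36
\end{array}
\end{equation}
Put $X=\prod_eB_e$, $Y=\prod_eC_e$ and $U=(1-Y)/X\geqslant0$. The first average
in (\ref{eq:Sigma}) equals $\E\ln X+\E\ln(1+U)$, and
\begin{equation}
\E\ln X=\gamma\,\E\ln B=1.881\times0.2260691\ldots<0.425237.
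\end{equation}

For $y>-1$ we have $\ln(1+y)\leqslant\sum_{k=1}^5(-1)^{k-1}y^k/k$. Indeed, the
right side minus the left side vanishes at $0$ and has derivative $y^5/(1+y)$.
Taking $y=(5U-3)/8$, we get
\begin{equation}
\ln(1+U)\leqslant\ln\frac85+\sum_{k=1}^5\frac{(-1)^{k-1}}{k}
\Big(\frac{5U-3}{8}\Big)^k\equiv\sum_{k=0}^5t_kU^k. \label{eq:taylor}
\end{equation}
We apply this only on the event $U>0$, since the left side is zero otherwise.
Thus $\E\ln(1+U)\leqslant\sum_{k=0}^5t_km_k$, where
$m_0=\Prob(U>0)=1-\e^{-9\gamma/16}$ and $m_k=\E[U^k]$ for $k\geqslant1$.

Since $d$ is Poisson, $\E[X^{-k}Y^j]=\exp\{\gamma(\E[B^{-k}C^j]-1)\}$. Expanding
$(1-Y)^k$ gives, for $k\geqslant1$,
\begin{gather}
m_k=\sum_{j=0}^k(-1)^j\binom kj
\exp\Big\{\gamma\Big(\lambda_k+0.36^j\mu_k-\frac{15}{16}\Big)\Big\},
\label{eq:mk}\\
\lambda_k=\frac{0.325}{1.3^k}+\frac{0.05}{2.5^k},\qquad
\mu_k=\frac{0.4225}{0.96^k}+\frac{0.13}{2.16^k}+\frac{0.01}{3.36^k}.
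\end{gather}

\begin{table}[!ht]
\caption{\label{tab:mom}The moments (\ref{eq:mk}) and the coefficients
(\ref{eq:taylor}), rounded to seven decimals.}
\begin{ruledtabular}
\begin{tabular}{ccccr}
$k$&$\lambda_k$&$\mu_k$&$m_k$&$t_k$\\ \hline
0&&&0.6528723&$0.0006860$\\
1&0.2700000&0.5032655&0.3336296&$0.9925842$\\
2&0.2003077&0.4871911&0.2111032&$-0.4653931$\\
3&0.1511290&0.4907070&0.1530166&$0.2415975$\\
4&0.1150715&0.5034918&0.1217523&$-0.0953674$\\
5&0.0880439&0.5209562&0.1037145&$0.0190735$
\end{tabular}
\end{ruledtabular}
\end{table}

Table \ref{tab:mom} gives $\sum_kt_km_k=0.2606928$ with a rounding error below
$10^{-6}$. Therefore
\begin{equation}
\Sigma(0.627,\pi)<0.425237+0.260694-0.685957=-0.000026.
\end{equation}
Theorem 1 applies, and adding clauses cannot reduce the number of violations.
This proves the upper bound in (\ref{eq:main}).

\medskip\noindent\textbf{Theorem 2.} \emph{For every fixed
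$\alpha\geqslant0.627$, a random positive $1$-in-$3$-SAT formula is satisfiable
with probability at most $\e^{-\Omega(N)}$.}

\subsection{Concept of a balanced assignment}

For the lower bound we again use the relaxed ensemble with fixed degrees. Let
$N_d$ be the number of variables of degree $d$. W.h.p.\ all degrees are at most
$\ln N$. Moreover $N_d/N\to p_d$ for each $d$, and
$\sum_dd^2N_d/N\to\sum_dd^2p_d$, in probability. It suffices to consider degree
sequences with these three properties. The constants below do not depend on the
choice of such sequences.

We first remove divisibility obstructions. For each $d\geqslant2$ set aside
$N_d\bmod3$ variables of degree $d$ and fix them to $0$. Their total degree is
$s=O(\ln^2N)$. Also set aside $s'$ variables of degree $1$, where
$s\leqslant s'\leqslant s+2$ and $s'\equiv N_1\pmod3$. For each $d\geqslant1$
the number $n_d$ of remaining variables of degree $d$ is now a multiple of $3$,
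and hence so is $s+s'=3M-\sum_ddn_d$. Fix $V_0=(s+s')/3\leqslant s'$ of the $s'$
variables to $1$ and the others to $0$. Fix the variables of degree $0$ to $0$.

An assignment is \emph{balanced} if it respects these choices and, for each
$d\geqslant1$, sets exactly $n_d/3$ of the remaining variables of degree $d$ to
$1$. It then makes exactly $M$ occurrences true, so it satisfies the formula
with probability $3^M/\binom{3M}{M}$. Let $\mathcal{N}$ be the number of
balanced solutions.

Suppose that two balanced assignments $x,x'$ share $V=M(1+2\rho)/3$ true
occurrences, where $-\frac12\leqslant\rho\leqslant1$. Given that $x$ is a
solution, its $2M$ false occurrences are placed uniformly, two in each clause.
In $M-V$ clauses the true occurrence of $x$ is false in $x'$. For $x'$ to be a
solution, each of these clauses must receive one of the $M-V$ occurrences that
are true only in $x'$. This has probability $2^{M-V}/\binom{2M}{M-V}$.
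Consequently
\begin{equation}
\frac{\E[\mathcal{N}^2]}{\E[\mathcal{N}]^2}=\E[L(V)],\qquad
L(V)=\frac{2^{M-V}\binom{3M}{M}}{3^M\binom{2M}{M-V}}
=\frac{\Prob[\mathrm{Bin}(3M,\frac13)=M]}{\Prob[\mathrm{Bin}(2M,\frac13)=M-V]},
\label{eq:ratio}
\end{equation}
where $V$ is computed from two independent, uniformly chosen balanced
assignments. The numerator of the last fraction is $O(M^{-1/2})$. For the
denominator we use the standard bound
$\binom nk\geqslant(2n)^{-1/2}n^n/[k^k(n-k)^{n-k}]$. It follows that, uniformly
in $V$,
\begin{equation}
L(V)=O\big(\e^{MG(\rho)/3}\big),\qquad
G(\rho)=2(1-\rho)\ln(1-\rho)+(4+2\rho)\ln(1+\rho/2). \label{eq:G}
\end{equation}
We have $G(0)=G'(0)=0$ and
\begin{equation}
G''(\rho)=\frac{6}{2-\rho-\rho^2}
=\sum_{n\geqslant0}\big[2+(-\tfrac12)^n\big]\rho^n. \label{eq:G2}
\end{equation}
In particular $G>0$ away from $0$.

Let $H_d=n_d(1+2\rho_d)/9$ count the remaining variables of degree $d$ that are
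true in both assignments, with $\rho_d=0$ if $n_d=0$. The $H_d$ are independent
hypergeometric variables, and $V=V_0+\sum_ddH_d$. Equivalently,
\begin{equation}
\rho=\frac{V_0}{M}+\frac1{3M}\sum_ddn_d\rho_d. \label{eq:rho}
\end{equation}
In the class of degree $d$, the values $11,10,01,00$ occur with frequencies
$\frac19(1+2\rho_d,\,2-2\rho_d,\,2-2\rho_d,\,4+2\rho_d)$. Their relative entropy
with respect to $\frac19(1,2,2,4)$ is $J(\rho_d)/9$, where
\begin{equation}
J(r)=(1+2r)\ln(1+2r)+4(1-r)\ln(1-r)+(4+2r)\ln(1+r/2).
\end{equation}
By Stirling's formula, $\Prob(\rho_d=r)\,\e^{n_dJ(r)/9}$ is $O(n_d^{-1/2})$ for
$|r|\leqslant\frac14$, and is at most polynomial in $n_d$ for all $r$. The
values of $\rho_d$ are spaced $9/(2n_d)$ apart, and $J(r)\geqslant4.35r^2$ by
Appendix \ref{app:A}. Summing over $r$, we find for each fixed $\theta\in(0,1)$
\begin{equation}
\E\exp\{\theta n_dJ(\rho_d)/9\}=O(1). \label{eq:theta}
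\end{equation}

\subsection{Improved lower bound}

The second moment is controlled by a comparison of $G$ with $J$. In section
\ref{sec:num} we prove that there are $\gamma>1.71$ and $\delta>0$ such that
\begin{equation}
\sum_{d\geqslant1}p_dJ(\rho_d)\geqslant(1+\delta)\,\gamma\,
G\Big(\frac1\gamma\sum_{d\geqslant1}dp_d\rho_d\Big)
\quad\text{for all }\rho_1,\rho_2,\ldots\in[-\tfrac12,1]. \label{eq:key}
\end{equation}
We work at this value of $\gamma$.

There is a constant $C_1$ such that
\begin{equation}
G(y)\leqslant(1+\delta/2)G(x)+C_1(y-x)^2\qquad\text{for }x,y\in[-\tfrac12,1].
\label{eq:pert}
\end{equation}
To see this, suppose that $(x_n,y_n)$ violates the inequality with $C_1=n$. Then
$y_n-x_n\to0$. As $G$ is continuous and positive away from $0$, both sequences
tend to $0$. Now $(y_n-x_n)^2<G(y_n)/n=o(y_n^2)$, so $x_n/y_n\to1$. Since
$G(r)\sim\frac32r^2$, we get $G(x_n)/G(y_n)\to1$, a contradiction.

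Choose a cutoff $D$ and split (\ref{eq:rho}) as $\rho=\bar\rho+\zeta+\xi$, where
\begin{equation}
\bar\rho=\frac1\gamma\sum_{d\leqslant D}dp_d\rho_d,\qquad
\zeta=\frac1{3M}\sum_{d>D}dn_d\rho_d=\frac3{2M}\sum_{d>D}d\,(H_d-\E H_d).
\end{equation}
Because $n_d/(3M)\to p_d/\gamma$ and $V_0=O(\ln^2N)$, the remainder satisfies
$N\xi^2\leqslant o(N)\sum_{d\leqslant D}\rho_d^2+o(1)$. Apply (\ref{eq:pert})
with $y=\rho$ and $x=\bar\rho$. Then apply (\ref{eq:key}) with $\rho_d$ replaced
by $0$ for $d>D$. Fix $\theta$ strictly between $(1+\delta/2)/(1+\delta)$ and
$1$, and use $J(r)\geqslant4.35r^2$ to absorb $\xi$. For large $N$ this gives
\begin{equation}
\frac M3G(\rho)\leqslant\frac\theta9\sum_{d\leqslant D}n_dJ(\rho_d)
+C_2N\zeta^2+1, \label{eq:split}
\end{equation}
where $C_2$ does not depend on $D$.

Hoeffding's bound for sampling without replacement \cite{hoeffding} gives
$\E\,\e^{t(H_d-\E H_d)}\leqslant\e^{t^2n_d/24}$ for all real $t$. Thus
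$\E\,\e^{t\zeta}\leqslant\e^{t^2\sigma^2/2}$, with
$\sigma^2=\frac{3}{16M^2}\sum_{d>D}d^2n_d$. The second moment of the degrees
converges, so we can fix $D$ such that $2C_2N\sigma^2\leqslant\frac34$ for large
$N$. Averaging over a centered Gaussian $t$ of variance $2C_2N$ then shows that
$\E\exp(C_2N\zeta^2)\leqslant(1-2C_2N\sigma^2)^{-1/2}\leqslant2$.

The terms on the right of (\ref{eq:split}) are independent. Equations
(\ref{eq:ratio}), (\ref{eq:G}) and (\ref{eq:theta}) therefore give
$\E[\mathcal{N}^2]=O(\E[\mathcal{N}]^2)$. By the Cauchy--Schwarz inequality,
$\Prob(\mathcal{N}>0)$ is bounded away from zero. Returning to the original
ensemble, we find a density $\alpha'$ with $0.57<\alpha'<\gamma/3$ at which the
probability of satisfiability is bounded away from zero.

Finally we use the sharp threshold theorem of Creignou and Daud\'e \cite{cd}
(see also \cite[Corollary 1]{istrate}). It applies to a boolean relation that
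rejects both constant assignments, fixes no variable, and implies no relation
$x_i\neq x_j$. The $1$-in-$3$ relation has these properties. The theorem
provides a sequence $\alpha_N$ such that, for each $\eta>0$, the random formula
is w.h.p.\ satisfiable at density $(1-\eta)\alpha_N$ and w.h.p.\ unsatisfiable
at density $(1+\eta)\alpha_N$. Our estimate forces
$\liminf\alpha_N\geqslant\alpha'>0.57$. This gives the lower bound in
(\ref{eq:main}).

\medskip\noindent\textbf{Theorem 3.} \emph{For every fixed
$\alpha\leqslant0.57$, a random positive $1$-in-$3$-SAT formula is satisfiable
with probability tending to $1$.}

\section{\label{sec:num}Numerical results}

It remains to prove (\ref{eq:key}). We reduce it to finitely many strict
inequalities at $\gamma=1.71$. In this section
$\rho=\gamma^{-1}\sum_ddp_d\rho_d$, which lies in $[-\frac12,1]$, and
$I=\gamma^{-1}\sum_dp_dJ(\rho_d)$. All sums are over $d\geqslant1$.

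\subsection{Small overlaps}

Use $J(r)\geqslant4.35r^2$, the identity $\sum_dd^2p_d=\gamma(1+\gamma)$ and the
Cauchy--Schwarz inequality. They give
\begin{equation}
I\geqslant\frac{4.35}{1+\gamma}\,\rho^2\geqslant1.605\rho^2. \label{eq:small}
\end{equation}
By (\ref{eq:G2}), $G''\leqslant3$ on $[-\frac12,0]$, so
$G(\rho)\leqslant1.5\rho^2$ there. The Taylor coefficients of $G(\rho)/\rho^2$
are positive, so this ratio increases on $(0,1]$. As $G(0.3)<0.14357$, we get
$G(\rho)\leqslant1.596\rho^2$ for all $\rho\leqslant0.3$. This settles the range
$\rho\leqslant0.3$.

\subsection{Large overlaps}

For $0<r<1$ let $a(r)\rho^2-b(r)$ be the even parabola tangent to $J$ at $r$:
\begin{gather}
a(r)=\frac{J'(r)}{2r}=\frac1r\ln\frac{(1+2r)(1+r/2)}{(1-r)^2},\\
b(r)=-(1+r)\ln(1+2r)-(4-2r)\ln(1-r)-(4+r)\ln(1+r/2).
\end{gather}
Appendix \ref{app:A} shows that it lies below $J$ on $[0,1]$ whenever $b(r)>0$.
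Table \ref{tab:par} lists thirteen such parabolas. Since $J\geqslant0$, each of
its entries satisfies $J(t)\geqslant a\max(t,0)^2-b$ on all of $[-\frac12,1]$.

\begin{table}[!ht]
\caption{\label{tab:par}Tangent parabolas, with $a$ rounded down and $b$ rounded
up. The smallest value of $b(r)$ is $b(0.3)=0.00071\ldots$}
\begin{ruledtabular}
\begin{tabular}{ccc|ccc}
$r$&$a$&$b$&$r$&$a$&$b$\\ \hline
0.3&4.410&0.0008&0.8&5.638&0.5277\\
0.4&4.479&0.0096&0.85&6.049&0.8082\\
0.45&4.534&0.0196&0.9&6.673&1.2888\\
0.5&4.605&0.0356&0.95&7.836&2.2910\\
0.6&4.805&0.0973&0.98&9.497&3.8460\\
0.7&5.119&0.2316&0.999&15.333&9.6093\\
0.75&5.343&0.3496&&&
\end{tabular}
\end{ruledtabular}
\end{table}

Assign to each degree $d$ an entry $(r_d,a_d,b_d)$ of this table, using one
entry for all $d\geqslant7$. For $\rho\geqslant0$, the Cauchy--Schwarz
inequality gives
\begin{equation}
(\gamma\rho)^2\leqslant\Big(\sum_d\frac{d^2p_d}{a_d}\Big)
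\Big(\sum_dp_da_d\max(\rho_d,0)^2\Big).
\end{equation}
Hence
\begin{equation}
I\geqslant\mathcal{A}\rho^2-\mathcal{B},\qquad
\mathcal{A}=\gamma\Big/\sum_d\frac{d^2p_d}{a_d},\qquad
\mathcal{B}=\frac1\gamma\sum_dp_db_d. \label{eq:AB}
\end{equation}
Each sum reduces to seven terms. At $\gamma=1.71$ the weights are
\begin{equation*}
\begin{array}{c|ccccccc}
d&1&2&3&4&5&6&\geqslant7\\ \hline
p_d&0.309281&0.264435&0.150728&0.064436&0.022037&0.006281&0.001937\\
d^2p_d&0.309281&1.057739&1.356551&1.030979&0.550929&0.226101&0.102520
\end{array}
\end{equation*}
The last column is found by subtraction from the totals $1-\e^{-\gamma}$ and
$\gamma(1+\gamma)$, so no tail is discarded.

\begin{table}[!ht]
\caption{\label{tab:cert}Nine instances of (\ref{eq:AB}) at $\gamma=1.71$. The
last column refers to the right endpoint $\rho_+$ of the interval.}
\begin{ruledtabular}
\begin{tabular}{c|ccccccc|ccc}
interval&$r_1$&$r_2$&$r_3$&$r_4$&$r_5$&$r_6$&$r_{\geqslant7}$
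&$\mathcal{A}>$&$\mathcal{B}<$&$G(\rho_+)<$\\ \hline
$[.3,.4]$&.3&.3&.4&.5&.6&.7&.8&1.6868&0.00517&0.26216\\
$[.4,.5]$&.3&.4&.5&.7&.8&.8&.9&1.7897&0.02370&0.42258\\
$[.5,.57]$&.3&.45&.6&.75&.85&.9&.95&1.8652&0.04268&0.56309\\
$[.57,.62]$&.3&.5&.7&.8&.9&.95&.98&1.9657&0.07534&0.67958\\
$[.62,.66]$&.3&.5&.75&.85&.9&.95&.98&2.0203&0.09631&0.78357\\
$[.66,.75]$&.3&.6&.8&.9&.95&.98&.98&2.1637&0.15829&1.05835\\
$[.75,.85]$&.4&.7&.9&.95&.98&.98&.98&2.4318&0.30554&1.44965\\
$[.85,.95]$&.6&.9&.98&.98&.999&.999&.999&3.2164&0.87086&1.99351\\
$[.95,1]$&.8&.98&.999&.999&.999&.999&.999&4.5081&2.06933&2.43280
\end{tabular}
\end{ruledtabular}
\end{table}

Table \ref{tab:cert} covers $[0.3,1]$ by nine intervals. Together with
$G(0.3)<0.14357$, it shows that
\begin{equation}
\mathcal{A}\rho^2-\mathcal{B}-G(\rho)>10^{-4} \label{eq:margin}
\end{equation}
at both endpoints of each interval. By (\ref{eq:G2}), $G$ is a positive
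combination of the powers $\rho^n$ with $n\geqslant2$, so it is a convex
function of $\rho^2$ on $[0,1]$. The left side of (\ref{eq:margin}) is thus
concave in $\rho^2$, and the inequality holds throughout each interval.

The coefficient $4.35/(1+\gamma)$ in (\ref{eq:small}) and the nine pairs
$(\mathcal{A},\mathcal{B})$ are continuous in $\gamma$, and $G$ is bounded. All
the comparisons therefore survive when $\gamma$ is raised slightly above $1.71$
and $G$ is multiplied by $1+\delta$ with $\delta>0$ small. This proves
(\ref{eq:key}) and completes the proof of Theorem 3.

\section{\label{sec:sum}Summary}

We have shown that random positive $1$-in-$3$-SAT is w.h.p.\ unsatisfiable for
$\alpha\geqslant0.627$ (previously $0.644$) and w.h.p.\ satisfiable for
$\alpha\leqslant0.57$ (previously $0.546$). The width of the undecided interval
falls from $0.098$ to $0.057$. For other clause lengths, any finitely supported
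trial distribution that makes (\ref{eq:Sigma}) negative gives an upper bound.

If the cavity value $0.6263$ is correct, then $0.627$ is the best upper bound
with three decimals, and nearly all of the remaining gap is on the satisfiable
side. Our lower bound supplies no algorithm for finding solutions. It also
requires the fraction of true variables to be the same for every degree.
Relaxing that requirement is a natural next step.

\appendix

\section{\label{app:A}Parabolic bounds on the entropy}

We have $J(0)=J'(0)=0$ and, on $(-\frac12,1)$,
\begin{equation}
J''(t)=\frac4{1+2t}+\frac4{1-t}+\frac2{2+t}.
\end{equation}
Add the identity $2.4(1+2t)+5.25(1-t)+0.45(2+t)=8.55$ and apply the inequality
of arithmetic and geometric means to the three matching pairs of terms. This
gives
\begin{equation}
J''(t)\geqslant2\big(\sqrt{9.6}+\sqrt{21}+\sqrt{0.9}\big)-8.55>8.7.
\end{equation}
Hence $J(t)\geqslant4.35t^2$ on $[-\frac12,1]$.

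Next let $0<r<1$ and $b(r)>0$. Put $f(t)=J(t)-a(r)t^2$. Then $f'(t)=tk(t)$,
where
\begin{equation}
k(t)=\int_0^1J''(st)\,\mathrm{d}s-2a(r).
\end{equation}
The function $k$ is convex on $[0,1)$ because $J''$ is, and $k(r)=0$. Since
$f(r)=-b(r)<0=f(0)$, the function $k$ is negative somewhere in $(0,r)$. By
convexity, $k$ is positive on $(r,1)$, and on $(0,r)$ it can change sign only
from positive to negative. The minimum of $f$ on $[0,1]$ is therefore attained
at $0$ or at $r$, and it equals $-b(r)$. Thus $J(t)\geqslant a(r)t^2-b(r)$ on
$[0,1]$.

\end{document}
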